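# A short proof of linear time feasibility testing for the dial-a-ride problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firat and Woeginger [Operations Research Letters 39, 2011] proved that a fixed dial-a-ride route with time windows, maximum waiting times and maximum riding times can be tested for feasibility in linear time on a random access machine. We give a short, self-contained proof that uses no graphs and no shortest paths. It rests on the fact that truncating two numbers at a common level cannot increase their distance.

*Keywords:* Dial-a-ride; feasibility test; truncation; linear time algorithm.

## 1 Introduction

A dial-a-ride vehicle carries passengers or parcels between individually requested locations. Even when the order of its stops is fixed, it is not obvious whether they can be timed acceptably: waiting for one customer prolongs the ride of everybody on board.

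This timing question goes back to Hunsaker & Savelsbergh [6]. We treat it in the more general form given by Firat & Woeginger [3]. A vehicle serves events $1,\dots,2n+1$ in this order. Event 1 is its dispatch. The other events are partitioned into a set $\mathcal P$ of $n$ pairs $(i,j)$ with $i<j$, where an item is picked up at event $i$ and delivered at event $j$. The route is *feasible* if it can be scheduled under the following rules.

**Time windows:** Event $i$ takes place within the interval $[\alpha_i,\beta_i]$.

**Riding times:** The drive from stop $i$ to stop $i+1$ takes time $\gamma_{i,i+1}$. For $(i,j)\in\mathcal P$, event $j$ takes place at most $\delta_{i,j}$ after event $i$.

**Waiting times:** For $i\ge2$, the vehicle leaves stop $i$ at most $\omega_i$ after reaching it.

As in [3], we leave out the vehicle capacity, which does not depend on the timing and is checked by a running sum.

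The linear time test proposed in [6] turned out to be incorrect. Tang, Kong, Lau & Ip [9] replaced it by an $O(n^2)$ test, and Haugland & Ho [5] by an $O(n\log n)$ test. Firat & Woeginger [3] reached $O(n)$ through a series of reductions. They remove the event times by Fourier–Motzkin elimination, pass to a negative cycle problem, and turn that into a shortest path problem in a vertex-weighted interval graph. They then invoke the algorithm of Atallah, Chen & Lee [1], which in turn relies on the set union structure of Gabow & Tarjan [4].

**Contribution of this note.** We prove the theorem of [3] directly, without assuming any outside result. Keeping the event times, we arrange all variables in one non-decreasing chain (Section 3). We then enforce the constraints from left to right by truncation. A one-line inequality shows that a constraint, once enforced, is never broken again (Section 4). This observation replaces both the graph reductions of [3] and the correctness proof of [1]. A stack and the small data structure of Section 2 carry out the truncations in linear time (Section 5).

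Several ingredients are borrowed. Subtracting the driving times, and exploiting the signs of the resulting constraints, are ideas from [3]. Greatest solutions of difference constraints are classical; see Dechter, Meiri & Pearl [2]. A stack combined with set union also underlies [1], and is a standard tool for range minima; see Russo [8]. Lemma 1 is a known special case of [4], also treated by Itai [7], and we prove it in full by their two-level technique.

## 2 Preliminaries

We work on the usual random access machine, which [3] also needs through [1] and [4]. Input numbers can be added, subtracted and compared in constant time. Array accesses and the standard arithmetic and bit operations on integers of $O(\log n)$ bits also take constant time.

For a set $S\subseteq\{1,\dots,m\}$ containing $m$, and for $1\le i\le m$, write
$$\operatorname{next}(i)=\min\{s\in S: s\ge i\}.$$

**Lemma 1** *Let $m\ge2$. Suppose that $S$ starts as $\{1,\dots,m\}$ and that elements other than $m$ are deleted one at a time. Then $S$ can be maintained in $O(m)$ total time so that, at any moment, $\operatorname{next}(i)$ can be evaluated in $O(1)$ time.*

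*Proof.* Let $b=\lfloor\log_2 m\rfloor$. Cut $\{1,\dots,m\}$ into *blocks* of $b$ consecutive integers, the last one possibly shorter. Store the part of $S$ in each block as a $b$-bit word, with lower bits for smaller integers. A deletion clears one bit. In $O(m)$ time, tabulate the position $\lambda(v)$ of the lowest 1-bit of $v$ for $1\le v<2^b$: it is $0$ for odd $v$, and $1+\lambda(v/2)$ for even $v$. A shift and a table lookup now either find $\operatorname{next}(i)$ in the block of $i$ or show that it lies further right. In the second case, it is the first element of $S$ in the next non-empty block.

To locate that block, group the blocks into *runs*. A run consists of one non-empty block and the maximal stretch of empty blocks directly before it. The last block is never empty, so every block lies in a run. Each run has a record naming its first and last block, and each block points to the record of its run. The block we want is the last one in the run containing the block that follows the block of $i$. It is found in $O(1)$ time.

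Initially every block is a run by itself. When a block becomes empty, its run merges with the following run. We update the record of the longer run and redirect to it the pointers of the other run. Whenever the pointer of a block is redirected, the length of its run at least doubles. Hence there are at most $\lceil m/b\rceil\log_2m=O(m)$ redirections in total. □

## 3 A chain of linear inequalities

Let $A_i$, $E_i$ and $D_i$ be the arrival time, the event time and the departure time at stop $i$. The dispatch coincides with the first departure, and $A_1$ plays no role. We therefore put $\omega_1=0$, so that $A_1=E_1=D_1$ below. A feasible schedule is a solution of

$$A_i\le E_i\le D_i\le A_i+\omega_i\quad\text{and}\quad \alpha_i\le E_i\le\beta_i\qquad\text{for } 1\le i\le 2n+1, \tag{1}$$

$$E_j\le E_i+\delta_{i,j}\qquad\text{for }(i,j)\in\mathcal P, \tag{2}$$

$$A_{i+1}=D_i+\gamma_{i,i+1}\qquad\text{for } 1\le i\le 2n. \tag{3}$$

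We read these times on a clock that stands still while the vehicle drives. Let $\Gamma_i=\sum_{r<i}\gamma_{r,r+1}$ and $m=4n+3$, and define $x_1,\dots,x_m$ by

$$x_{2i-1}=A_i-\Gamma_i,\qquad x_{2i}=E_i-\Gamma_i,\qquad x_{2i+1}=D_i-\Gamma_i. \tag{4}$$

For $1\le i\le 2n$ this defines $x_{2i+1}$ twice, and (3) says exactly that the two definitions agree. So (4) is a bijection between the solutions of (3) and the vectors $x\in\mathbb R^m$. Conditions (1) and (2) turn into

$$x_1\le x_2\le\dots\le x_m, \tag{5}$$

$$x_k\le x_h+w\qquad\text{for }(h,k,w)\in\mathcal L, \tag{6}$$

$$x_k\le u_k\qquad\text{for }1\le k\le m, \tag{7}$$

$$x_{2i}\ge\alpha_i-\Gamma_i\qquad\text{for }1\le i\le 2n+1. \tag{8}$$

Here $\mathcal L$ consists of the $3n+1$ *links*
$$(2i-1,\;2i+1,\;\omega_i)\quad\text{for } 1\le i\le 2n+1,\qquad (2i,\;2j,\;\delta_{i,j}+\Gamma_i-\Gamma_j)\quad\text{for }(i,j)\in\mathcal P.$$
The upper bounds at even indices are $u_{2i}=\beta_i-\Gamma_i$. At odd indices we put $u_k=u_{m-1}+\omega_{2n+1}$. This adds no restriction, since the other constraints imply $x_k\le x_m\le x_{m-2}+\omega_{2n+1}$ and $x_{m-2}\le x_{m-1}\le u_{m-1}$.

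Every link $(h,k,w)$ has $h<k$. If $w<0$, then it contradicts (5), and the route is infeasible. In Lemmas 2 and 3 we may therefore assume that all links have $w\ge0$.

## 4 The greatest solution

We set the lower bounds (8) aside and construct the *greatest solution* of (5)–(7), that is, a solution that is at least as large as any other in every coordinate. To *truncate* a number $s$ at level $c$ means to replace it by $\min\{s,c\}$. For $w\ge0$ we have

$$s\le t+w\quad\Longrightarrow\quad\min\{s,c\}\le\min\{t+w,\,c+w\}=\min\{t,c\}+w. \tag{9}$$

Starting from the empty vector, we build a vector $z$ in rounds $k=1,\dots,m$.

> **Round $k$.** Let $y_k$ be the minimum of $u_k$ and of the numbers $z_h+w$ over all links $(h,k,w)$. Append $z_k:=y_k$ to the vector, and truncate all entries at level $y_k$.

Let $T_k$ denote the system of those inequalities in (5)–(7) that involve only $x_1,\dots,x_k$.

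**Lemma 2** *If all links have $w\ge0$, then after round $k$ the vector $(z_1,\dots,z_k)$ is the greatest solution of $T_k$.*

*Proof.* We use induction on $k$; the case $k=0$ is vacuous. Just before the truncation in round $k$, the vector satisfies all of $T_k$ except possibly $x_{k-1}\le x_k$. This follows from the induction hypothesis and the choice of $y_k$. The truncation enforces the missing inequality. It preserves (7), because no entry increases. By (9), it also preserves (6) and the other inequalities of (5), the latter being the case $w=0$. Hence the new vector solves $T_k$.

Now let $x$ be any solution of $T_k$, and let $z$ be the vector from round $k-1$. By induction, $x_i\le z_i$ for $i<k$. Then (6) and (7) give $x_k\le y_k$. Together with (5), this gives $x_i\le\min\{z_i,y_k\}$ for $i<k$. These bounds are the entries of the new vector. □

## 5 A linear time implementation

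We need not truncate the entries one by one. Since $z$ is non-decreasing, it forms a staircase, and a truncation flattens its highest steps. We keep the right end of each step on a stack (neighbouring steps may have equal height). Starting with $S=\{1,\dots,m\}$ and an empty stack, we execute round $k$ as follows.

1. Let $y_k$ be the minimum of $u_k$ and of the numbers $y_{\operatorname{next}(h)}+w$ over all links $(h,k,w)$.
2. While the stack is non-empty and its top element $s$ has $y_s>y_k$, pop $s$ and delete it from $S$.
3. Push $k$.

**Lemma 3** *If all links have $w\ge0$, then this procedure computes the same numbers $y_k$ as Section 4, and after round $k$ we have $z_i=y_{\operatorname{next}(i)}$ for all $i\le k$.*

*Proof.* Round $k$ deletes only indices smaller than $k$. After it, the stack holds exactly the elements of $S\cap\{1,\dots,k\}$, in increasing order and with $k$ on top.

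The claim is clear for $k=1$, so assume it for round $k-1$. Then step 1 computes the correct $y_k$. Each $s$ on the stack has $\operatorname{next}(s)=s$, and thus $y_s=z_s$. By Lemma 2 these values are non-decreasing from bottom to top, so step 2 removes precisely the stack elements with $y_s>y_k$.

Consider $i<k$, and let $s=\operatorname{next}(i)$ at the start of the round. Then $s$ is on the stack and $z_i=y_s$. If $y_s\le y_k$, then $s$ stays, and neither $\operatorname{next}(i)$ nor $z_i$ changes. If $y_s>y_k$, then $s$ and everything above it are removed. In this case $\operatorname{next}(i)$ becomes $k$, while $z_i$ becomes $y_k$. Finally, $\operatorname{next}(k)=k$ and $z_k=y_k$. □

The theorem of Firat & Woeginger now follows.

**Theorem 4** *On a random access machine, the feasibility of a given dial-a-ride route with $2n+1$ events under time windows, riding time bounds and waiting time bounds can be decided in $O(n)$ time.*

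*Proof.* Set up (5)–(8) in $O(n)$ time, storing each link $(h,k,w)$ at index $k$. Report infeasibility if some link has $w<0$. Otherwise run the $m$ rounds and read off $z_i=y_{\operatorname{next}(i)}$ for all $i$. By Lemmas 2 and 3, $z$ is the greatest solution of (5)–(7). If any solution of (5)–(7) meets the lower bounds (8), then so does the greatest one. Hence the route is feasible exactly when $z$ satisfies (8), which takes $O(n)$ time to check.

Every index is pushed once and popped at most once, and $m$ is never deleted. We evaluate $\operatorname{next}$ once per link and once per entry of $z$. By Lemma 1, the total time is $O(m+|\mathcal L|)=O(n)$. □

## 6 Final remarks

For a feasible route, substituting $z$ into (4) gives a schedule in $O(n)$ time. By Lemma 2, all of its arrivals, events and departures are simultaneously as late as possible.

The argument never uses that the pairs in $\mathcal P$ are disjoint. With riding time bounds on any $p$ pairs $(i,j)$ with $i<j$, the same test runs in $O(n+p)$ time.

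Bit operations occur only in Lemma 1. One can omit that lemma, store the stack in an array, and evaluate $\operatorname{next}$ by binary search. The three steps of Section 5 then give the $O(n\log n)$ bound of [5] with no further data structure.

## References

[1] M.J. Atallah, D.Z. Chen, and D.T. Lee (1995). An optimal algorithm for shortest paths on weighted interval and circular-arc graphs, with applications. *Algorithmica 14*, 429–441.

[2] R. Dechter, I. Meiri, and J. Pearl (1991). Temporal constraint networks. *Artificial Intelligence 49*, 61–95.

[3] M. Firat and G.J. Woeginger (2011). Analysis of the dial-a-ride problem of Hunsaker and Savelsbergh. *Operations Research Letters 39*, 32–35. Also Beta Working Paper 338, Eindhoven, 2010.

[4] H.N. Gabow and R.E. Tarjan (1985). A linear-time algorithm for a special case of disjoint set union. *Journal of Computer and System Sciences 30*, 209–221.

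[5] D. Haugland and S.C. Ho (2010). Feasibility testing for dial-a-ride problems. In *Algorithmic Aspects in Information and Management (AAIM 2010)*, Springer.

[6] B. Hunsaker and M. Savelsbergh (2002). Efficient feasibility testing for dial-a-ride problems. *Operations Research Letters 30*, 169–173.

[7] A. Itai (2006). Linear time restricted union/find. Manuscript, Technion.

[8] L.M.S. Russo (2021). Range minimum queries in minimal space. arXiv:2102.09463.

[9] J. Tang, Y. Kong, H. Lau, and A.W.H. Ip (2010). A note on "Efficient feasibility testing for dial-a-ride problems". *Operations Research Letters 38*, 405–407.
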